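# Trade-off between error and quantum communication in the exclusion game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exclusion game, Alice holds an $n$-bit string and sends one message to Bob, who must rule out one value of $m$ specified bits. For $m\in\Theta(n^\alpha)$ with $1/2<\alpha<1$ and error probability $(n+1)^{-m}$, Liu *et al.* [Phys. Rev. A **93**, 012347 (2016)] placed the quantum communication complexity between $\Omega(\log n)$ and $O(m^{1+\delta})$ for every $\delta>0$. We prove that it equals $\big(\frac{1-\alpha}{3\alpha-1}+o(1)\big)m\log_2 n$ for all $1/3<\alpha<1$, and that their compression scheme attains this value with a suitable cutoff. More generally, let $m\le\beta n$ for a fixed $\beta<1/2$, and allow average error $2^{-m-t}$ with $t\ge 10m^2/n$. Throughout this range we determine the quantum complexity up to logarithmic factors and the classical complexity up to constant factors. The largest quantum-classical gap in this range is cubic, up to logarithmic factors.

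## I. Introduction

Communication complexity asks how long a message must be for its receiver to complete a task. The answer can be much larger than the information that the message reveals. For quantum messages, the exclusion game of Perry, Jain, and Oppenheim (PJO) [1] is an extreme example.

In the game $\mathrm{EXC}_{n,m,\gamma}$, Alice receives $x\in\{0,1\}^n$ and Bob receives a set $y\subseteq[n]$ of size $m$. After one message from Alice, Bob must output a string different from the restriction $x_y$, with error probability at most $\gamma$. Using the measurement from the Pusey-Barrett-Rudolph theorem [2], PJO gave an $n$-qubit strategy that never errs. Its information cost tends to zero when $m\in\omega(\sqrt{n\log n})$.

Liu, Perry, Zhu, Koh, and Aaronson [3] asked how far this message can be shortened. For strongly sublinear $m$ and $\gamma\le(n+1)^{-m}$, they showed that $\Omega(\log n)$ qubits are necessary. Communication therefore diverges while information vanishes, a gap that they called doubly infinite. For $\gamma=(n+1)^{-m}$ and $m\in\Theta(n^\alpha)$ with $1/2<\alpha<1$, they also compressed the message to $O(m^{1+\delta})$ qubits by discarding its components of large Hamming weight. They left open whether the logarithmic bound is tight, and whether the quantum-classical gap can be superexponential for large $m$. We know of no published improvement of either bound.

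We show that truncation is the optimal strategy at this error probability, including the leading constant. We then consider other error probabilities. A random guess errs with probability $2^{-m}$, so we write

$$\gamma=2^{-m-t},\qquad \Lambda=m^2/n .$$

Fix $\beta<1/2$. For $m\le\beta n$ and $t\ge10\Lambda$, we prove that the quantum communication complexity is, up to logarithmic factors,

$$1+\min\{\,n,\ t^2/\Lambda,\ t+1/\Lambda\,\}. \tag{1}$$

The three terms come from sending $x$, sending majorities of blocks of $x$, and sending the truncated PJO state. The first two terms give the classical complexity. A condition of the form $t\in\Omega(\Lambda)$ is needed, since one classical bit achieves $t=0.72\Lambda-1$. Table I compares these results with Ref. [3].

| Question | Ref. [3] | This paper |
|---|---|---|
| Qubits needed for $m\in\Theta(n^\alpha)$, $\frac12<\alpha<1$, $\gamma=(n+1)^{-m}$ | $\Omega(\log n)$ and $O(m^{1+\delta})$ | $\big(\frac{1-\alpha}{3\alpha-1}+o(1)\big)m\log_2 n$ |
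| Range of the doubly infinite gap, for $m\in\omega(\sqrt{n\log n})$ | $\gamma\le(n+1)^{-m}$, strongly sublinear $m$ | $\gamma\le2^{-m-10\Lambda}$, $m\le\beta n$ |
| Largest quantum-classical gap | between nearly quadratic and exponential, for strongly sublinear $m$ | cubic up to logarithms, for $m\le\beta n$, $t\ge10\Lambda$ |

*Table I. Bounds for the one-way exclusion game.*

Exclusion has been used in other communication tasks. Havlíček and Barrett [4] obtained a quantum-classical separation from antidistinguishable states, Bae *et al.* [5] studied random exclusion codes, and Roy [6] separated exclusion from retrieval in a matching problem. These works concern different games. Anshu *et al.* [7] separated information from quantum communication exponentially in the interactive, bounded-error setting.

The lower bound of Ref. [3] simulates the quantum message classically, at an exponential cost. We work with the quantum message directly. Our starting point is the degree reduction in the linear-algebraic proofs of the Sauer-Shelah lemma, due to Frankl and Pach [8] and Smolensky [9]. We give an approximate, matrix-valued version of it and control the errors with the hypercontractive inequality of Ben-Aroya, Regev, and de Wolf [10]. Our classical lower bound uses the shifting method of Alon [11] and Frankl [12].

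## II. Complexities of one-way strategies

All strategies consist of one message from Alice to Bob. We write $\bar Q_{CC}$ and $\bar C_{CC}$ for the least numbers of qubits and bits needed for $\mathrm{EXC}_{n,m,\gamma}$ without shared entanglement. The quantum information complexity $\bar Q_{IC}$ is the infimum, over strategies, of the largest value of $I(X:\text{message}\,|\,Y)$ over input distributions. Logarithms have base 2, and implied constants may depend on fixed parameters such as $\alpha$ and $\beta$.

Error is averaged over independent uniform $x$ and $y$. Our lower bounds therefore also hold for worst-case error. They allow shared randomness, which can be fixed without increasing the average error. The truncated PJO strategy has the same error on every input. Our classical strategies acquire this property if the players use shared randomness to mask $x$ and permute its coordinates.

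Let $\rho_x$ be Bob's entire state after the message arrives, acting on $\mathbb C^D$. Our quantum lower bounds concern the *width*

$$K=D\max_x\|\rho_x\|\ \ge 1,$$

where $\|\cdot\|$ is the operator norm. A $q$-qubit message has $K\le2^q$.

Suppose the players also share a maximally entangled state of any finite local dimension $D_0$. Bob's half remains maximally mixed, so $\rho_x\le 2^q I\otimes I/D_0$. Since $D=2^qD_0$, we then have $K\le4^q$.

## III. Exclusion game

We always take $t>0$. Without communication the error is exactly $2^{-m}$, so at least one bit or qubit must be sent.

For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $|S\rangle$ be the basis state with ones on $S$. Put $a=2^{1/m}-1\le1/m$. In the PJO strategy, Alice sends the normalization of

$$\bigotimes_{i=1}^n\big(|0\rangle+(-1)^{x_i}a|1\rangle\big)=\sum_{S\subseteq[n]}a^{|S|}\chi_S(x)|S\rangle. \tag{2}$$

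Bob measures the qubits in $y$ in the orthonormal basis

$$|\zeta_z\rangle=2^{-m/2}\Big(|\emptyset\rangle-\sum_{\emptyset\ne T\subseteq y}\chi_T(z)|T\rangle\Big),\qquad z\in\{0,1\}^y, \tag{3}$$

and outputs $z$. This strategy never errs, and it gives $\bar Q_{IC}\in O(nm^{-2}\log m)$ for $m\ge 2$ and every $\gamma$ [1,3].

## IV. Lower bounds in the presence of error

**Theorem 1.** *The following bounds hold, even if the players share a maximally entangled state of any finite dimension.*

*(a) Fix $\beta<1/2$. For $1\le m\le\beta n$ and $t\ge10\Lambda$,*

$$\bar Q_{CC}\in\Omega\left(\frac{\min\{t,1\}^2}{\Lambda}+\min\Big\{n,\frac{t}{\log 2m}\Big\}\right).$$

*(b) For $m=n^{\alpha+o(1)}$ and $t=n^{\tau+o(1)}$ with $|2\alpha-1|<\tau<1$, we have $\bar Q_{CC}\in\Omega(t)$.*

*Proof outline.* The full proof is in Appendices A and B. Averaging Bob's measurements over $y\subseteq S$ gives a positive matrix-valued function $F_S(x)$ with mean $I$ that nearly annihilates $\rho_x$. The first term in (a) follows from this and hypercontractivity, as in the bound for random access codes in Ref. [10].

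For the other bounds, note that $\chi_SF_S$ equals $\chi_SI$ plus terms of lower degree. On Alice's states, a parity can thus be replaced by parities of lower degree, with a small error. Lowering the degree by $k$ amplifies this error by $O((2m)^k)$ and reduces the number of available parities exponentially in $k$. Once the reduction exceeds the width, a dimension count shows that the error cannot have been small. ∎

For $\gamma\le(n+1)^{-m}$ and any $m\le\beta n$, Theorem 1 gives $\Omega(n/m^2+m)$, which is at least $\Omega(n^{1/3})$. The logarithmic bound of Ref. [3] is therefore far from tight. The theorem also locates the onset of the doubly infinite gap to within a constant factor in $t$.

**Corollary 2.** *Fix $\beta<1/2$, and let $m\in\omega(\sqrt{n\log n})$ with $m\le\beta n$. If $t\ge10\Lambda$, then $\bar Q_{IC}\to0$ and $\bar Q_{CC}\to\infty$. If $t\le0.72\Lambda-1$, one classical bit suffices.*

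*Proof.* In the first case, Theorem 1 gives $\bar Q_{CC}\in\Omega(\Lambda/\log n)$, which diverges.

For the second case we use the majority strategy that Ref. [3] attributes to PJO. Bob outputs $1^m$ if Alice reports that $|x|\le n/2$, and $0^m$ otherwise. By Hoeffding's inequality, the error is at most

$$2^{1-m}\Pr[\mathrm{Bin}(n-m,\tfrac12)\le n/2-m]\le 2^{1-m}e^{-\Lambda/2}\le2^{-m-(0.72\Lambda-1)}.\qquad∎$$

Theorem 1 does not extend to arbitrary shared states.

**Corollary 3.** *For $m=\lfloor n/3\rfloor$ and $\gamma=(n+1)^{-m}$, players who share a maximally entangled state must send $\Omega(n)$ qubits. With a suitable partially entangled state, $O(\log n)$ bits suffice.*

*Proof.* The lower bound is Theorem 1(a). PJO show [1, proof of Theorem 4] that Alice can steer one of $r$ shared registers to the state (2), failing with probability $(1-(1+\sin\theta)^{-n})^r$, where $\tan(\theta/2)=a$. Since $\sin\theta\le2/m$, it suffices to take $r\in O(n\log n)$. Alice sends the index of the register. ∎

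For functions at constant error, Coudron and Harrow [13] showed that restricting to maximally entangled states costs only a constant factor. Recent examples show that such states do not suffice for perfect play in nonlocal games [14,15]. Corollary 3 gives an exponential separation in one-way communication at small nonzero error.

## V. Optimal compression of quantum communication

The compression scheme of Ref. [3] keeps only the low-weight terms of (2), and Bob still measures in the basis (3). That paper bounds the error by a trace distance. Computing the error amplitude directly gives a stronger estimate, proved in Appendix C.

**Lemma 4.** *For $1\le k\le n$, keeping the terms with $|S|<k$ uses at most $\lceil k\log(en/k)\rceil$ qubits. On every input, the error is at most*

$$2^{-m}\cdot4e^{\Lambda}\Big(\frac{2e}{k\Lambda}\Big)^k .$$

*In particular, $\bar Q_{CC}\in O\big((t+\Lambda+1/\Lambda)\log 2m\big)$.*

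Our main result is that, in the following ranges, no strategy improves on this one at leading order.

**Theorem 5.** *(a) Let $m=n^{\alpha+o(1)}$ and $t=n^{\tau+o(1)}$, where $0<\alpha\le\tau<1$ and $2\alpha+\tau>1$. Then*

$$\bar Q_{CC}=\Big(\frac{1-\tau}{2\alpha+\tau-1}+o(1)\Big)\,t .$$

*The upper bound holds whenever $|2\alpha-1|<\tau<1$, and $\bar Q_{CC}\in\Theta(t)$ in that larger range.*

*(b) Let $m\to\infty$, $m\in o(n)$, and $t=(2\kappa+o(1))\,n\log m$ for a constant $\kappa>0$. With $H$ the binary entropy,*

$$\bar Q_{CC}=\big(H(\min\{\kappa,\tfrac12\})+o(1)\big)\,n .$$

*Proof outline.* The full proof is in Appendix D. The upper bounds follow from Lemma 4, and the lower bound in (b) uses the same dimension count as Theorem 1.

That count does not give the constant in (a), because it bounds all error terms by their norms. We split each error term into a part of low rank and a part of small operator norm. We also restrict to a subspace on which Bob's average state is nearly flat. A fourth-moment estimate shows that, on this subspace, the parities span too many dimensions for the low-rank parts to absorb. ∎

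For $\gamma=(n+1)^{-m}$ we have $t=(1+o(1))m\log n$ and $\tau=\alpha$. This closes the gap left in Ref. [3].

**Corollary 6.** *For $m\in\Theta(n^\alpha)$, $1/3<\alpha<1$, and $\gamma=(n+1)^{-m}$,*

$$\bar Q_{CC}=\Big(\frac{1-\alpha}{3\alpha-1}+o(1)\Big)\,m\log n .$$

*This holds for both average and worst-case error.*

## VI. Quantum versus classical communication

**Theorem 7.** *Fix $\beta<1/2$. For $1\le m\le\beta n$ and $t\ge10\Lambda$, we have $\bar C_{CC}\in\Theta(1+\min\{n,t^2/\Lambda\})$.*

*Proof outline.* The full proof is in Appendix E. Sending the majorities of $c$ blocks achieves $t\in\Omega(\sqrt{c\Lambda})$. Conversely, shifting reduces the error count to the case where Bob always answers $1^m$. A tail bound then gives $t\le1+3\Lambda+O(\sqrt{c\Lambda})$ for any $c$-bit strategy, unless $c\in\Omega(n)$. ∎

**Corollary 8.** *Under the assumptions of Theorem 7, $\bar Q_{CC}$ is within a factor $O(\log 2m)$ of expression (1), and*

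$$\bar C_{CC}\in O\big((\bar Q_{CC}\log 2m)^3\big).$$

*The exponent 3 is optimal: for $m=\lceil n^{1/3}\rceil$ and $\gamma=4^{-m}$, we have $\bar C_{CC}\in\Theta(n)$ and $\bar Q_{CC}\in O(n^{1/3}\log n)$.*

*Proof.* The upper bound on $\bar Q_{CC}$ follows from Lemma 4 and Theorem 7, since $\Lambda\le t$. The lower bound follows from Theorem 1(a), considering $t\le1$ and $t>1$ separately. The cubic bound follows from $t^2/\Lambda\le(t+1/\Lambda)^3$. In the example, both $t$ and $1/\Lambda$ are $\Theta(n^{1/3})$. ∎

This rules out the superexponential gap asked about in Ref. [3] whenever $m\le\beta n$ and $t\ge10\Lambda$. If in addition $m\in\Omega(n)$, then $\bar Q_{CC}\in\Omega(n/\log n)$, so the ratio of the two complexities is $O(\log n)$.

## VII. Concluding remarks

Within the range $m\le\beta n$, $t\ge10\Lambda$, three simple strategies account for the communication complexity of the exclusion game up to logarithmic factors. At the error probability studied by Liu *et al.*, and for $m\in\Theta(n^\alpha)$ with $1/3<\alpha<1$, truncation is optimal to leading order.

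Several questions remain. For large $\Lambda$, we do not determine the complexity in the window $0.72\Lambda-1<t<10\Lambda$, where a larger quantum-classical gap is not excluded. We do not know the leading constant in Theorem 5(a) when $\tau<\alpha$. It would also be interesting to decide whether the best of the three strategies is optimal up to a constant factor throughout the range of Corollary 8.

## Appendix A: Lemmas for Theorems 1 and 5

Fix a strategy of width $K$ and error at most $2^{-m-t}$, with states $\rho_x$ on $\mathbb C^D$ and measurements $\{P^y_z\}_z$. For a matrix-valued function $h$, write $\hat h(T)=\mathbb E_x\,\chi_T(x)h(x)$. The Frobenius norm is $\|\cdot\|_F$.

Put $N_s=\binom ns$ and $N_{<\ell}=\sum_{s<\ell}N_s$. Since $N_{s-1}/N_s=s/(n-s+1)$, for $j=\ell+k\le n/4$ we have

$$N_{j-i}\le(2j/n)^iN_j,\qquad N_{<\ell}\le(2j/n)^kN_j. \tag{A1}$$

For $|S|=s\ge m$, define the positive semidefinite matrix

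$$F_S(x)=2^m\,\mathbb E_{y\subseteq S,\,|y|=m}\,P^y_{x_y}.$$

A uniform $m$-subset of a uniform $s$-set is uniform, so

$$\mathbb E_{|S|=s}\,\mathbb E_x\operatorname{Tr}\rho_xF_S(x)\le2^{-t}. \tag{A2}$$

The Fourier coefficient of $2^mP^y_{x_y}$ at $T$ vanishes unless $T\subseteq y$. For $T\subseteq y$ it equals $\sum_z\chi_T(z)P^y_z$, which lies between $-I$ and $I$. Thus $\hat F_S$ is supported on subsets of $S$, and

$$\hat F_S(\emptyset)=I,\qquad \|\hat F_S(T)\|\le\binom m{|T|}\Big/\binom s{|T|}. \tag{A3}$$

Using $\binom mi/\binom si\le(m/s)^i$, we obtain for every $b\ge0$

$$\sum_Tb^{|T|}\|\hat F_S(T)\|^2\le\sum_i\binom mi\Big(\frac{bm}s\Big)^i\le e^{bm^2/s}. \tag{A4}$$

**Lemma 9.** *For a Hermitian-valued function $h$ and $p\ge2$,*

$$\big|\mathbb E_x\operatorname{Tr}\rho_xh(x)\big|\le\big(\mathbb E_x\operatorname{Tr}\rho_x|h(x)|^p\big)^{1/p}\le K^{1/p}\Big(\sum_T(p-1)^{|T|}\|\hat h(T)\|^2\Big)^{1/2}.$$

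*Proof.* The first inequality is Jensen's. Let $\|A\|_r=(D^{-1}\operatorname{Tr}|A|^r)^{1/r}$. Theorem 1 of Ref. [10] states that, for every matrix-valued $f$ and $1\le r\le2$,

$$\Big(\sum_T(r-1)^{|T|}\|\hat f(T)\|_r^2\Big)^{1/2}\le\big(\mathbb E_x\|f(x)\|_r^r\big)^{1/r}.$$

Take $1/r+1/p=1$, so that $(r-1)(p-1)=1$. Parseval's identity and the Hölder and Cauchy-Schwarz inequalities give

$$\big|\mathbb E_xD^{-1}\operatorname{Tr}f^\dagger h\big|\le\sum_T\|\hat f(T)\|_r\|\hat h(T)\|_p\le\big(\mathbb E_x\|f\|_r^r\big)^{1/r}\Big(\sum_T(p-1)^{|T|}\|\hat h(T)\|^2\Big)^{1/2}.$$

By duality, the last factor bounds $(\mathbb E_x\|h\|_p^p)^{1/p}$. Finally, $\rho_x\le(K/D)I$ implies $\operatorname{Tr}\rho_x|h|^p\le K\|h\|_p^p$. ∎

For the rest of this appendix, fix integers $\ell\ge m$ and $k\ge0$ with $j=\ell+k\le n$. Define

$$e_S=\mathbb E_x\operatorname{Tr}\rho_xF_S(x)^2,\qquad \eta=\max_{\ell\le s\le j}\ \mathbb E_{|S|=s}\,e_S .$$

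The next lemma bounds $\eta$ from above. Lemmas 12 and 13 bound it from below.

**Lemma 10.** *For every $b>1$, we have $\eta\le2^{-(1-1/b)t}\,K^{1/b}\,e^{(b+1)m^2/(2\ell)}$.*

*Proof.* Choose $x$ and an $s$-set $S$ uniformly, and let $Z\ge0$ be the result of measuring the observable $F_S(x)$ on $\rho_x$. By (A2), $\mathbb EZ\le2^{-t}$. By Lemma 9 and (A4), $\mathbb EZ^{b+1}\le Ke^{b(b+1)m^2/(2s)}$. Hölder's inequality gives

$$\mathbb E_Se_S=\mathbb EZ^2\le(\mathbb EZ)^{1-1/b}(\mathbb EZ^{b+1})^{1/b}.\qquad∎$$

**Lemma 11.** *For every $j$-set $S$ there are matrices $A_{R,S}$ and $B_{R,S}$, independent of $x$, such that*

$$\chi_S(x)I=\sum_{R\subseteq S,\ |R|\ge\ell}\chi_R(x)F_R(x)A_{R,S}+\sum_{|R|<\ell}\chi_R(x)B_{R,S},$$

*and $\|A_{R,S}\|\le(2m)^i/\binom ji$ whenever $|R|=j-i$.*

*Proof.* Put $A_{S,S}=I$. For $R\subsetneq S$ with $|R|\ge\ell$, define recursively

$$A_{R,S}=-\sum_{R\subsetneq R'\subseteq S}\hat F_{R'}(R'\setminus R)\,A_{R',S}.$$

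We have $\chi_{R'}F_{R'}=\sum_{R\subseteq R'}\chi_R\hat F_{R'}(R'\setminus R)$ and $\hat F_{R'}(\emptyset)=I$. Hence the first sum in the lemma has Fourier coefficient $I$ at $S$, and zero at every other set of size at least $\ell$. Choose $B_{R,S}$ to cancel its remaining coefficients.

The norm bound holds for $i=0$. For $i\ge1$, induction and (A3) give

$$\|A_{R,S}\|\le\sum_{u=1}^i\binom iu\frac{\binom mu}{\binom{j-i+u}u}\frac{(2m)^{i-u}}{\binom j{i-u}}=\frac{(2m)^i}{\binom ji}\sum_{u=1}^i\binom mu(2m)^{-u},$$

where we used $\binom j{i-u}\binom{j-i+u}u=\binom ji\binom iu$. The last sum is at most $e^{1/2}-1<1$. ∎

We now express Lemma 11 as an identity between linear maps. Let $\mathcal H$ be the space of functions $\{0,1\}^n\to\mathbb C^D$, with squared norm $\mathbb E_x\|f(x)\|^2$. Fix a subspace $V\subseteq\mathbb C^D$. For $0\le i\le k$, define

$$\begin{aligned}
\Psi&:\mathbb C^{N_j}\otimes V\to\mathcal H, & |S\rangle\otimes v&\mapsto\chi_S(x)\rho_x^{1/2}v,\\
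E_i&:\mathbb C^{N_{j-i}}\otimes\mathbb C^D\to\mathcal H, & |R\rangle\otimes v&\mapsto\chi_R(x)\rho_x^{1/2}F_R(x)v,\\
U_i&:\mathbb C^{N_j}\otimes V\to\mathbb C^{N_{j-i}}\otimes\mathbb C^D,\quad & |S\rangle\otimes v&\mapsto\sum_{R\subseteq S,\ |R|=j-i}|R\rangle\otimes A_{R,S}v .
\end{aligned}$$

Multiplying Lemma 11 on the left by $\rho_x^{1/2}$ gives

$$\Psi=L+\sum_{i=0}^kE_iU_i,\qquad \operatorname{rank}L\le DN_{<\ell}. \tag{A5}$$

The rank bound holds because the range of $L$ lies in the span of the functions $\chi_R(x)\rho_x^{1/2}v$ with $|R|<\ell$ and $v\in\mathbb C^D$. The block of $E_i$ indexed by $R$ has squared Frobenius norm $e_R$. Together with Lemma 11, this gives

$$\|E_i\|_F^2\le N_{j-i}\,\eta,\qquad\|U_i\|_F^2\le N_j(2m)^{2i}\dim V. \tag{A6}$$

We will use the Eckart-Young inequality. If $s_1\ge s_2\ge\cdots$ are the singular values of $\Psi$ and $\operatorname{rank}L'\le r$, then

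$$\|\Psi-L'\|_F^2\ge\|\Psi\|_F^2-(s_1^2+\dots+s_r^2). \tag{A7}$$

**Lemma 12.** *If $2KN_{<\ell}\le N_j$, then $\eta\ge\frac18(2m)^{-2k}$, and*

$$t\le\log K+4.33\,m^2/\ell+4k\log 2m+6. \tag{A8}$$

*Proof.* Take $V=\mathbb C^D$. Then $\|\Psi\|_F^2=N_j$. Parseval's identity and $\rho_x\le(K/D)I$ give $\|\Psi\|^2\le K/D$. By (A7),

$$\|\Psi-L\|_F^2\ge N_j-KN_{<\ell}\ge N_j/2 .$$

By Lemma 11, the block of $E_iU_i$ indexed by $S$ has Frobenius norm at most $(2m)^i\,\mathbb E_R\sqrt{e_R}$, where $R$ is a uniform $(j-i)$-subset of $S$. Squaring, applying Jensen's inequality, and summing over $S$ gives $\|E_iU_i\|_F^2\le(2m)^{2i}N_j\eta$. Hence (A5) implies

$$\|\Psi-L\|_F\le2(2m)^k\sqrt{N_j\eta}.$$

Comparing the two bounds proves the first claim. Lemma 10 with $b=2$ then gives (A8), since $3\log e<4.33$. ∎

The next lemma is responsible for the leading constant in Theorem 5(a).

**Lemma 13.** *Suppose $k\ge1$, $j\le n/4$, $j\Lambda\ge1$, and $K\le(n/4j)^k$. Put $\Gamma=\big(23(j/k)\log n\big)^k$. Then*

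$$2K\Big(\frac{2j}n\Big)^k+8(k+1)^3(8j\Lambda)^k\,\eta\ \ge\ \frac1{16\,\Gamma\,(\log4K)^2}.$$

*Proof.* **Step 1: choosing $V$.** Let $\sigma=\mathbb E_x\rho_x$. Its eigenvalues are at most $K/D$, and those at most $1/(2D)$ sum to at most $1/2$. The others lie in the intervals $(2^{u-1}/D,\,2^u/D]$ for $0\le u\le\lceil\log K\rceil$.

Choose the interval $(\lambda/2,\lambda]$ of largest total weight $w$. Let $V$ be the corresponding spectral subspace, with projector $\Pi$. Then

$$w\ge\frac1{2\log4K},\qquad1\le D\lambda\le2K,\qquad\dim V\le\frac{2w}\lambda,\qquad\|\Psi\|_F^2=N_jw .$$

**Step 2: the fourth moment of $\Psi$.** We claim that

$$\operatorname{Tr}(\Psi^\dagger\Psi)^2\le N_j\lambda\Gamma. \tag{A9}$$

Put $G_T=\Pi\hat\rho(T)\Pi$. Since $-\sigma\le\hat\rho(T)\le\sigma$, we have $\|G_T\|\le\lambda$. The $(S,S')$ block of $\Psi^\dagger\Psi$ is $G_{S\triangle S'}$.

The set $T=S\triangle S'$ has even size $2i$, and $S$ contains exactly $i$ of its elements. For a given $T$, the number of such $S$ is at most $\binom{2i}i(j/n)^iN_j\le(4j/n)^iN_j$. Therefore

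$$\operatorname{Tr}(\Psi^\dagger\Psi)^2\le N_j\sum_{i\ge0}(4j/n)^iW_i,\qquad W_i=\sum_{|T|=2i}\operatorname{Tr}G_T^2 .$$

By Parseval's identity, $\sum_iW_i\le\mathbb E_x\operatorname{Tr}\rho_x^2\le K/D\le K\lambda$. The terms with $i>k$ thus contribute at most $(4j/n)^kK\lambda\le\lambda$ to the sum.

For $i\le k$, write $W_i=\mathbb E_x\operatorname{Tr}\rho_xh(x)$ with $h=\sum_{|T|=2i}\chi_TG_T$. Apply Lemma 9 with $p=1+\log n$. Since $K\le n^k$, we have $K^{1/p}\le2^k$, and so

$$W_i\le2^k\lambda(\log n)^i\binom n{2i}^{1/2}\le2^k\lambda\,\frac{(n\log n)^i}{i!}.$$

For $z\ge k$ we have $\sum_{i\le k}z^i/i!\le(z/k)^k\sum_ik^i/i!=(ez/k)^k$. Taking $z=4j\log n$, the terms with $i\le k$ contribute at most $\lambda\big(8e(j/k)\log n\big)^k$. Since $8e+1<23$, this proves (A9).

**Step 3: splitting the errors.** Set

$$\theta_i^2=\frac{\lambda}{8(k+1)^2(2m)^{2i}}.$$

Split the singular value decomposition of $E_i$ as $E_i=E_i'+E_i''$, where $E_i'$ contains the singular values exceeding $\theta_i$. By (A6),

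$$\operatorname{rank}E_i'\le\frac{N_{j-i}\,\eta}{\theta_i^2},\qquad\|E_i''U_i\|_F\le\theta_i\|U_i\|_F\le\frac{\sqrt{N_jw}}{2(k+1)}.$$

Let $L'=L+\sum_iE_i'U_i$ and $r=\operatorname{rank}L'$. By (A5), $\|\Psi-L'\|_F^2\le N_jw/4$. Now (A7), the Cauchy-Schwarz inequality, and (A9) give

$$N_jw/2\le s_1^2+\dots+s_r^2\le\sqrt{rN_j\lambda\Gamma},$$

so that $r\lambda/N_j\ge w^2/(4\Gamma)$. On the other hand, adding ranks and using (A1) gives

$$\frac{r\lambda}{N_j}\le D\lambda\Big(\frac{2j}n\Big)^k+8(k+1)^2\eta\sum_{i=0}^k\Big(\frac{2j}n\Big)^i(2m)^{2i}.$$

The $i$th summand is $(8j\Lambda)^i\le(8j\Lambda)^k$. The bounds on $D\lambda$ and $w$ from Step 1 complete the proof. ∎

## Appendix B: Detailed proof of Theorem 1

A $q$-qubit strategy has $q\ge1$ and $K\le4^q$, so $\log2K\le3q$. It suffices to bound $\log2K$ from below.

*First term of (a).* Apply Lemma 9 to $h=I-F_{[n]}$ with $p=2+\log K$, so that $K^{1/p}\le2$. Equations (A2)-(A4) give

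$$\tfrac12\min\{t,1\}\le1-2^{-t}\le2\big(e^{\Lambda\log2K}-1\big)^{1/2}.$$

Since $\ln(1+u)\ge4u/5$ for $0\le u\le1/4$, it follows that

$$\log2K\ge\frac{\min\{t,1\}^2}{20\Lambda}. \tag{B1}$$

*Second term of (a).* Increasing $\beta$ if necessary, assume $\beta\ge0.45$. Put

$$\ell=\lceil\beta n\rceil,\qquad\beta'=\frac{\beta+1/2}2,\qquad g=\frac{1-\beta'}{\beta'}>1.$$

Let $k\ge0$ be the least integer with $(g-1)g^k\ge2K$. Then $k+1\in O(\log2K)$.

If $j=\ell+k>\beta'n$, then $k+1>(\beta'-\beta)n$, so $\log2K\in\Omega(n)$. Otherwise $N_{s-1}\le N_s/g$ for all $s\le j$, and hence

$$N_{<\ell}\le\frac{g^{-k}}{g-1}N_j\le\frac{N_j}{2K}.$$

Lemma 12 gives $t\le9.7\Lambda+O(\log2K\cdot\log2m)$. Since $t\ge10\Lambda$, we conclude that $\log2K\in\Omega(t/\log2m)$.

*Part (b).* Put $\ell=\lceil\max\{m,10m^2/t\}\rceil$. The assumptions imply that $\alpha$, $\tau$, and $2\alpha-\tau$ are all less than 1. There is therefore a constant $\delta>0$ such that $\ell,t\le n^{1-2\delta}$ for large $n$.

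We may assume $\log2K\le t$. Take $k=\lceil\log(2K)/(\delta\log n)\rceil$. For large $n$ we have $k\le t$ and $2j/n\le n^{-\delta}$, so (A1) gives $N_{<\ell}\le N_j/(2K)$. Lemma 12 now yields

$$t\le0.433\,t+O(\log2K+\log n).$$

Since $\log n\in o(t)$, we obtain $\log2K\in\Omega(t)$. ∎

## Appendix C: Detailed proof of Lemma 4

The truncated states lie in a space of dimension $N_{<k}\le(en/k)^k$. Bob embeds this space into $n$ qubits before measuring. The unnormalized state has norm at least 1, so omitting the normalization can only increase the computed error.

Consider the losing outcome $z=x_y$, with the unmeasured qubits in the state $|R\rangle$. Write $|R|=k-v$, where $1\le v\le k$. Since $\sum_{u\ge1}\binom mua^u=(1+a)^m-1=1$, the amplitude has absolute value

$$2^{-m/2}a^{k-v}\Big(1-\sum_{u=1}^{v-1}\binom mua^u\Big)=2^{-m/2}a^{k-v}\sum_{u\ge v}\binom mua^u\le2^{-m/2}a^{k-v}\frac2{v!}.$$

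Here we used $\binom mua^u\le1/u!$. We also have $\binom{n-m}ia^{2i}\le\Lambda^{-i}/i!$. Summing the squared amplitudes, $2^m$ times the error is at most

$$4\sum_{v=1}^k\frac{\Lambda^{v-k}}{(k-v)!\,(v!)^2}=\frac4{\Lambda^kk!}\sum_{v=1}^k\binom kv\frac{\Lambda^v}{v!}\le\frac{4\cdot2^ke^\Lambda}{\Lambda^kk!}\le4e^\Lambda\Big(\frac{2e}{k\Lambda}\Big)^k .$$

For the last claim, take $k=\lceil\max\{4e/\Lambda,\ t+2\Lambda+2\}\rceil$. If $k>n$, Alice sends $x$. Otherwise the bound above is at most $4e^\Lambda2^{-k}\le2^{-t}$, and $en/k\le m^2$. In both cases the cost is $O(k\log2m)$. ∎

## Appendix D: Detailed proof of Theorem 5

For part (a), put $\nu=2\alpha+\tau-1>0$ and $c=(1-\tau)/\nu$, and fix $0<\delta<1/2$.

*Upper bound in (a).* Assume only $|2\alpha-1|<\tau<1$, so that $\Lambda\in o(t)$. Take

$$k=\Big\lceil\frac{(1+\delta)t}{\nu\log n}\Big\rceil .$$

Then $k=n^{\tau+o(1)}$ and $k\Lambda=n^{\nu+o(1)}$. By Lemma 4, the error is at most $2^{-m-(1+\delta-o(1))t}$, and the cost is at most $(1+\delta+o(1))ct$. Since $\delta$ is arbitrary, $\bar Q_{CC}\le(c+o(1))t$. Together with Theorem 1(b), this also gives $\bar Q_{CC}\in\Theta(t)$.

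*Lower bound in (a).* Now assume $\alpha\le\tau$. Suppose that for infinitely many $n$ there is a strategy with $\log K\le(1-2\delta)ct$. Choose

$$k=\Big\lceil\frac{(1-\delta)t}{\nu\log n}\Big\rceil,\qquad\ell=\Big\lceil\max\Big\{m,\frac{m^2\log n}t\Big\}\Big\rceil,\qquad j=\ell+k .$$

Because $\alpha\le\tau$, we have $\ell\le n^{\tau+o(1)}$. Both $k$ and $j$ therefore equal $n^{\tau+o(1)}$, and

$$\Gamma=2^{o(t)},\qquad(n/4j)^k=2^{(1-\delta+o(1))ct},\qquad(8j\Lambda)^k=2^{(1-\delta+o(1))t}.$$

All hypotheses of Lemma 13 hold for large $n$. The right side of its conclusion is $2^{-o(t)}$, while the first term on the left is at most $2^{-(\delta c-o(1))t}$. Hence

$$\eta\ge2^{-(1-\delta+o(1))t}.$$

Since $m^2/\ell\le t/\log n$, Lemma 10 gives, for every fixed $b>1$,

$$\eta\le2^{-(1-(1+c)/b-o(1))t}.$$

These bounds contradict each other when $b>(1+c)/\delta$. Thus every strategy has $\log K>(1-2\delta)ct$ for large $n$. An unassisted $q$-qubit strategy has $q\ge\log K$, and $\delta$ is arbitrary. This proves (a).

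*Upper bound in (b).* If $\kappa\ge1/2$, Alice sends $x$. Otherwise fix $\kappa<\kappa'<1/2$ and take $k=\lceil\kappa'n\rceil$. Since $\Lambda\le n$ and $k\Lambda\ge\kappa'm^2$, Lemma 4 bounds the error by $2^{-m-(2\kappa'-o(1))n\log m}$. The message dimension is $N_{<k}\le2^{H(\kappa')n}$. Let $\kappa'$ decrease to $\kappa$.

*Lower bound in (b).* Fix $0<\kappa'<\min\{\kappa,1/2\}$, and take $\ell=m$ and $k=\lceil\kappa'n\rceil$. Suppose that $2KN_{<m}\le N_{m+k}$ for infinitely many $n$. Then $\log K\le n\in o(t)$, and $m^2/\ell=m\in o(t)$. Lemmas 10 and 12 give

$$\tfrac18(2m)^{-2k}\le\eta\le2^{-(1-1/b-o(1))t}$$

for every fixed $b>1$. This forces $(1-1/b)\kappa\le\kappa'$, which is false for large $b$. Hence, for large $n$,

$$\log K>\log\frac{N_{m+k}}{2N_{<m}}=(H(\kappa')+o(1))n,$$

where we used $m\in o(n)$. Let $\kappa'$ increase to $\min\{\kappa,1/2\}$. ∎

## Appendix E: Detailed proof of Theorem 7

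*Upper bound.* Put $c=\lceil(48t)^2/\Lambda\rceil$. Since $t\ge10\Lambda$, we have $c\ge\Lambda$. If $c>n$, Alice sends $x$.

Otherwise, divide $[n]$ into $c$ blocks, each of size at least $n/(2c)$. Alice sends a majority value for each block. At every position in $y$, Bob outputs the opposite of the value sent for its block.

For a block $B$, let $s_B=\sum_{i\in B}(-1)^{x_i}$. Bob errs exactly when $y$ is contained in the set of $M=\frac12(n-\sum_B|s_B|)$ positions that disagree with their block's value. Thus $2^m$ times the error is at most

$$\mathbb E\,(2M/n)^m\le\prod_B\mathbb E\,e^{-m|s_B|/n}.$$

Since $\mathbb Es_B^2=|B|$ and $\mathbb Es_B^4\le3|B|^2$, the Paley-Zygmund inequality gives $\Pr[s_B^2\ge|B|/2]\ge1/12$. On this event $m|s_B|/n\ge v$, where $v=\frac12\sqrt{\Lambda/c}\le\frac12$. Each factor is therefore at most $1-(1-e^{-v})/12\le e^{-v/24}$. The product is at most $e^{-\sqrt{c\Lambda}/48}\le2^{-t}$.

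*Lower bound.* For $t<2$, use (B1). Assume now that $t\ge2$, and fix a deterministic strategy with $c\ge1$ bits. Its messages partition $\{0,1\}^n$ into at most $2^c$ classes. Each class $A$ has a list of answers $z(y)$, and an error is a pair $(x,y)$ with $x\in A$ and $x_y=z(y)$.

Fix a class and a coordinate $i$. Whenever exactly one member of a pair $\{x,x\oplus e_i\}$ lies in $A$, replace it by the member whose $i$th bit is 0. At the same time, set $z(y)_i=1$ for every $y\ni i$.

This operation does not increase the number of errors. For $y\not\ni i$, the count is unchanged. For $y\ni i$, a pair contributes an error afterwards only if both members were in $A$ and they agree with $z(y)$ on $y\setminus\{i\}$. Such a pair also contributed one error before.

Applying the operation to each coordinate turns $A$ into a set $A'$ of the same size, with every answer equal to $1^m$. Consequently,

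$$2^{-m-t}\ge2^{-n}\sum_A\sum_{x\in A'}\binom{|x|}m\Big/\binom nm. \tag{E1}$$

Put $u=\sqrt{(c+1)n/2}$. If $u>(1-2\beta)n/4$, then $c\in\Omega(n)$ and we are done. Otherwise $n/2-u\ge m$.

By Hoeffding's inequality, at most $2^{n-c-1}$ strings have weight below $n/2-u$. Each lies in at most $2^c$ of the sets $A'$. At least half of the $2^n$ terms in (E1) therefore have $|x|\ge n/2-u$, which gives

$$2^{-t}\ge\frac12\prod_{i=0}^{m-1}\frac{n-2u-2i}{n-i}\ge\frac12\prod_{i=0}^{m-1}\Big(1-\frac{2i}n\Big)\Big(1-\frac{2u}{n-2i}\Big).$$

For the first factors,

$$-\sum_{i=0}^{m-1}\ln\Big(1-\frac{2i}n\Big)\le-n\int_0^{m/n}\ln(1-2s)\,ds=n\sum_{r\ge1}\frac{(2m/n)^{r+1}}{2r(r+1)}\le2\Lambda .$$

For the second factors, $2u/(n-2i)\le2u/((1-2\beta)n)\le1/2$, so their product is at least $2^{-O(mu/n)}$. It follows that

$$t\le1+3\Lambda+O(\sqrt{c\Lambda}).$$

Since $t\ge\max\{2,10\Lambda\}$, we have $t-1-3\Lambda\ge t/5$. Therefore $c\in\Omega(t^2/\Lambda)$. ∎
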